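# One Gradient Step Revisited: Short Proofs of the Asymptotics of Feature Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ba, Erdogdu, Suzuki, Wang, Wu and Yang analyzed ridge regression on the features of a two-layer network after one gradient step on the first layer. For a small learning rate they proved Gaussian equivalence and computed the exact decrease in risk. For a large learning rate they proved a risk bound that can beat every linear predictor. We give short, self-contained proofs of both results. In the first regime, we read the test error off one entry of one resolvent, and the gradient step becomes a rank-one update of a Wishart matrix. This gives a one-line formula for the improvement, visibly positive and equal to the original expression. In the second regime, we use a two-neuron calculation and a leave-one-out inequality, which also lower the leading constant from 10 to 1. The phase transition of the weight matrix follows as a by-product.

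## 1 Introduction

Consider the two-layer network

$$f(x)=\tfrac1{\sqrt N}\,a^\top\sigma(W^\top x),\qquad W\in\mathbb R^{d\times N},\ a\in\mathbb R^N,$$

with sample size $n$, dimension $d$ and width $N$ growing proportionally. The first layer takes a gradient step of size $\eta$, and the second layer is then fitted by ridge regression on fresh data.

The main result of Ba et al. [BES+22] describes the resulting risk in two regimes: $\eta=\Theta(1)$ (their Theorems 5 and 7) and $\eta=\Theta(\sqrt N)$ (their Theorem 11). The first proof extends the Lindeberg argument of [HL22], expands the risk in sixteen quadratic forms, and evaluates these with linear pencils from operator-valued free probability. The second combines a four-part decomposition of the gradient, concentration of the feature covariance, and a four-part decomposition of the risk. This paper asks:

> *Can these theorems be proved in full using only rank-one updates and moment estimates?*

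### 1.1 Contributions

We prove all three theorems, and also the remaining theorem in the main text of [BES+22], their Theorem 3. The only external inputs are the textbook facts in Section 2.3.

- **Weights.** Up to a negligible error, the step changes a single column of $W$ in a suitable basis. So $WW^\top$ is the same Wishart matrix plus one rank-one term, before and after training (Section 3).
- **Small learning rate.** We average over the regression data first and examine the gradient step afterwards. The test error depends only on the second moments of the label and features, which gives Gaussian equivalence. The step then enters through one scalar, computed by one use of the Sherman–Morrison formula (Sections 4.1 and 4.2). No central limit theorem, Lindeberg interpolation or free probability is needed.
- **Large learning rate.** Exchangeability of the samples removes the need for covariance concentration. Exchangeability of the neurons reduces the approximation error to a five-dimensional Gaussian integral (Section 4.3).

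### 1.2 Related Works

**One gradient step.** The rank-one approximation of the gradient, the quantity $\tau^*$ below, and the idea of averaging neurons with nearly equal second-layer weights are due to [BES+22]. Moniri et al. [MLHD23] treat intermediate learning rates, using Gaussian equivalence and previously computed trace limits. Dandi et al. [DPC+24] find the exact risk for a large step, assuming a finitely supported second layer and a gradient batch of size at least $d^{1+\epsilon}$. Young et al. [YMS27] prove an equivalence theorem for polynomial approximations of the trained features. These results have different hypotheses and do not contain the theorems proved here.

**Deterministic equivalents.** The formula in Proposition 4 is known. The closest result is that of Schröder et al. [SDCL24], who prove it with rates for Lipschitz features; see also [MS24]. Their proof needs equivalents for products of several resolvents with the feature and label matrices. Ours needs one resolvent, because it combines two existing devices: appending the label to the features, as in [DPC+24], and differentiating in a test-error perturbation, as in [HL22, MLHD23]. The resolvent estimate follows the leave-one-out method of [BZ08, LLC18]. The covariance linearization is a version of one in [HL22], and the outlier calculation follows [BN11].

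**Stability.** Leave-one-out analysis of ridge regression is classical [BE02]. Lemma 8 is a variant of the arguments in [MR22] and [PBK25, Appendix B.4]. We keep the penalty on both sides of the inequality, which turns a bound in expectation into a bound in probability with no loss in the constant.

## 2 Setup and Assumptions

**Notations.** We write $\|\cdot\|$ for the Euclidean and operator norms, and $A+t$ for $A+tI$. Constants $C$ do not depend on $d$, "w.h.p." means with probability tending to one, and limits of random quantities are in probability. We set $\ell_d=\sqrt{(\log d)/d}$, and $\xi$ denotes a standard normal variable.

### 2.1 Training Procedure

Let $w_j^t$ be the $j$-th column of $W_t$, let $w_j=w_j^0$, and let $f_t$ be the network with weights $(W_t,a)$. Gradient descent on the data $(X,y)$ reads

$$w_j^{t+1}=w_j^t+\frac{\eta a_j}{n}\sum_{i=1}^n\big(y_i-f_t(x_i)\big)\,\sigma'(\langle w_j^t,x_i\rangle)\,x_i.\tag{1}$$

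Given a feature map $\phi$ and $n$ fresh samples, define

$$\hat b=\arg\min_b\Big\{\frac1n\sum_{i=1}^n\big(\tilde y_i-\langle b,\phi(\tilde x_i)\rangle\big)^2+\lambda\|b\|^2\Big\},\qquad \mathcal R=\mathbb E\big(\langle\hat b,\phi(x)\rangle-f^*(x)\big)^2,$$

where the expectation is over a test point. This is the estimator of [BES+22], with the same $\lambda$ and with $\hat b=\hat a/\sqrt N$.

We write $\mathcal R_t$ for the risk when $\phi(x)=\sigma(W_t^\top x)$. We write $\mathcal R_t^{\rm GE}$ when $\phi(x)=\mu_1W_t^\top x+\mu_2\Xi$, with an independent $\Xi\sim\mathcal N(0,I_N)$ for each sample. Here $\mu_1=\mathbb E\,\xi\sigma(\xi)$ and $\mu_2^2=\mathbb E\sigma(\xi)^2-\mu_1^2$.

### 2.2 Assumptions

**Assumption 1.**

1. $n/d\to\psi_1$ and $N/d\to\psi_2$, with $\psi_1,\psi_2\in(0,\infty)$.
2. The samples are i.i.d., with $x_i\sim\mathcal N(0,I_d)$ and $y_i=f^*(x_i)+\varepsilon_i$. The noise is independent, centered and sub-Gaussian, with variance $\sigma_\varepsilon^2$. The teacher $f^*$ is $L$-Lipschitz with $\|f^*\|_{L^2}=\Theta(1)$.
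3. $\sigma$ is $L$-Lipschitz, $\mathbb E\sigma(\xi)=0$ and $\mu_1\ne0$.
4. The entries of $\sqrt d\,W_0$ and $\sqrt N a$ are independent standard normals.

Write $\mathbb E[xf^*(x)]=\mu_1^*\beta$ with $\|\beta\|=1$, and $\nu^2=\mathbb Ey_1^2$. As in [BES+22], the scalars $\mu_1^*$ and $\nu$ are taken to converge, and we use the same symbols for their limits. Unlike that paper, we need no higher derivatives of $\sigma$.

**Assumption 2.** $f^*(x)=\sigma^*(\langle\beta,x\rangle)$, with $\mathbb E\sigma^*(\xi)=0$ and $\mu_1^*\neq0$.

For fixed $\eta$, set

$$\theta_1^2=\eta^2\mu_1^2\big(\mu_1^{*2}+\nu^2/\psi_1\big),\qquad\theta_2=\eta\mu_1\mu_1^*.$$

**Remark.** The definition of $\theta_1$ printed in [BES+22] has $\|f^*\|_{L^2}^2$ in place of $\nu^2=\|f^*\|_{L^2}^2+\sigma_\varepsilon^2$. The noise term is necessary, and it does appear in the calculation in their Appendix B.2.1.

### 2.3 Standard Facts

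Call $W$ *incoherent* if $\|W\|\le C$ and every entry of $W^\top W-I$ and $W^\top\beta$ is at most $C\ell_d$ in absolute value.

**(F1) Tail bounds.** W.h.p., $W_0$ is incoherent, $\|X\|+\|y\|\le C\sqrt n$, $\|y\|_\infty\le C\sqrt{\log d}$ and $\|a\|_\infty\le C\ell_d$. Also $\|a\|\to1$.

**(F2) Variance bounds.** A function of a standard Gaussian vector satisfies $\operatorname{Var}F\le\mathbb E\|\nabla F\|^2$ (Poincaré). A function of independent variables satisfies $\operatorname{Var}F\le\sum_i\mathbb E(F-F_i)^2$ whenever $F_i$ does not depend on the $i$-th variable (Efron–Stein).

**(F3) Mehler's formula.** If $\xi,\xi'$ are jointly Gaussian and standard with correlation $\rho$, then $\mathbb EF(\xi)H(\xi')=\sum_kF_kH_k\rho^k$. Here $F_k,H_k$ are the coefficients in the orthonormal Hermite basis.

**(F4) Marchenko–Pastur law.** The spectral distribution of $W_0W_0^\top$ converges to a law $\mu$ with right edge $x_+=(1+\sqrt{\psi_2})^2$, and its two largest eigenvalues converge to $x_+$. For $-\omega$ outside the support, $m(\omega)=\int(x+\omega)^{-1}d\mu(x)$ satisfies

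$$(1-\omega m)(1+m)=\psi_2m.\tag{2}$$

**(F5) Differentiating limits.** Suppose random functions $e_d$ on a fixed interval satisfy $|e_d''|\le C$ and $e_d\to0$ pointwise. Then $e_d'\to0$ pointwise, since a difference quotient with step $h$ is within $C|h|$ of the derivative.

## 3 What Does the Step Do to the Weights?

Let $u=\frac{\eta\mu_1}{n}X^\top y$ and $\widetilde W=W_0+ua^\top$. Throughout this section, Assumption 1 holds and $\eta$ is fixed.

**Proposition 1.** *(i) For each fixed $t$, $W_t$ is incoherent w.h.p. (ii) $\|W_1-\widetilde W\|\to0$.*

The matrices $W_0$ and $\widetilde W$ agree on the orthogonal complement of $a$. This gives the following representation.

**Lemma 2.** *There are a Wishart matrix $A$ with $N-1$ degrees of freedom and vectors $v_0,v_1$ such that*

$$W_0W_0^\top=A+v_0v_0^\top,\qquad\widetilde W\widetilde W^\top=A+v_1v_1^\top,$$

$$\|v_0\|^2\to1,\quad\langle v_0,\beta\rangle\to0,\quad\|v_1\|^2\to1+\theta_1^2,\quad\langle v_1,\beta\rangle\to\theta_2.$$

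*For bounded continuous $F$ and $v,v'\in\{\beta,v_0,v_1\}$, we have $v^\top F(A)v'-\langle v,v'\rangle\int F\,d\mu\to0$.*

**Theorem 3** ([BES+22, Theorem 3]). *Let $s_1$ and $u_1$ be the top singular value and left singular vector of $W_1$. If $\theta_1^4>\psi_2$, then*

$$s_1^2\to\frac{(1+\theta_1^2)(\psi_2+\theta_1^2)}{\theta_1^2},\qquad\langle u_1,\beta\rangle^2\to\frac{\theta_2^2}{1+\theta_1^2}\Big(1-\frac{\psi_2}{\theta_1^4}\Big).$$

*Otherwise $s_1\to1+\sqrt{\psi_2}$ and $\langle u_1,\beta\rangle\to0$.*

## 4 How Much Does the Risk Decrease?

### 4.1 Gaussian Equivalence from Second Moments

Join the label and features into one vector $z=(y,\phi)\in\mathbb R^{1+N}$, with the label in coordinate $0$. Let $S=\mathbb Ezz^\top$. The optimal value of population ridge regression with penalty $t$ is

$$P(t)=\min_b\big\{\mathbb E(y-\langle b,\phi\rangle)^2+t\|b\|^2\big\}=\frac1{[(S+t)^{-1}]_{00}}-t.$$

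Define $\kappa>0$ and $\zeta$ by

$$\frac\lambda\kappa+\frac1n\operatorname{Tr}S(S+\kappa)^{-1}=1,\qquad\zeta=\frac1n\operatorname{Tr}S^2(S+\kappa)^{-2}.\tag{3}$$

**Proposition 4.** *Fix $\lambda>0$. Suppose that $N=O(n)$, $\|S\|\le C$, and $\operatorname{Var}(z^\top Bz)\le C\|B\|_F^2$ for every matrix $B$. Then the test error of ridge regression on $n$ independent copies of $z$ is*

$$\mathbb E_z(y-\langle\hat b,\phi\rangle)^2=\mathcal E(S)+o_{\mathbb P}(1),\qquad\mathcal E(S):=\frac{P(\kappa)-\kappa P'(\kappa)}{1-\zeta}.$$

*On $\{0\preceq S\preceq C\}$, $1-\zeta$ is bounded away from zero and $\mathcal E$ is Lipschitz in operator norm, uniformly in the dimension.*

For incoherent weights, the nonlinear and Gaussian features have asymptotically the same $S$. This yields the equivalence theorem.

**Theorem 5** ([BES+22, Theorem 5]). *Let Assumptions 1 and 2 hold with $\sigma$ odd, and fix $\eta$, $\lambda>0$ and $t\ge0$. Then $\mathcal R_t-\mathcal R_t^{\rm GE}\to0$.*

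### 4.2 $\eta=\Theta(1)$: The Exact Improvement

Let $\pi$ be the limiting spectral law of $\mu_1^2W_0^\top W_0+\mu_2^2$. In this subsection $\kappa$ and $\zeta$ are given by the limiting form of (3):

$$\frac\lambda\kappa+\frac{\psi_2}{\psi_1}\int\frac{s\,d\pi(s)}{s+\kappa}=1,\qquad\zeta=\frac{\psi_2}{\psi_1}\int\frac{s^2\,d\pi(s)}{(s+\kappa)^2}.\tag{4}$$

Put

$$\omega=\frac{\mu_2^2+\kappa}{\mu_1^2},\qquad k(\omega)=\frac{m(\omega)^2}{1+(1+\theta_1^2)\,m(\omega)}.$$

**Theorem 6** ([BES+22, Theorem 7]). *Under the assumptions of Theorem 5,*

$$\mathcal R_0-\mathcal R_1\ \to\ \delta=\eta^2\mu_1^{*4}\ \frac{\mu_2^2\,k(\omega)-\kappa\,\omega\,k'(\omega)}{1-\zeta}.\tag{5}$$

*The limit is strictly positive when $\eta\mu_1\mu_1^*\ne0$. If any of these three parameters is allowed to vanish, the limit is zero.*

Positivity can be read from (5): $m$ has negative derivative and $k$ increases with $m$, so $k'<0<k$. Appendix B.4 checks that (5) equals the expression in [BES+22].

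### 4.3 $\eta=\Theta(\sqrt N)$: Beyond Linear Predictors

Define

$$s_\alpha(t)=\mathbb E\sigma(\alpha t+\xi),\qquad\tau(\alpha)=\mathbb E\big(\sigma^*(\xi)-s_\alpha(\xi)\big)^2,\qquad\tau^*=\inf_{\alpha\in\mathbb R}\tau(\alpha).$$

**Theorem 7** (strengthening [BES+22, Theorem 11]). *Let Assumptions 1 and 2 hold with $\sigma$ bounded. Let $\eta=\Theta(\sqrt N)$, $\lambda\to\infty$ and $\lambda/N\to0$. Then for all $\psi_1,\psi_2$,*

$$\mathcal R_1\le\Big(\sqrt{\tau^*}+C_0\sqrt{d/n}\Big)^2+o_{\mathbb P}(1),\qquad C_0=\frac{L^2\nu}{|\mu_1\mu_1^*|}.$$

Since $d/n$ has a positive limit, it follows that w.h.p.

$$\mathcal R_1\le\tau^*+(C_0^2+1)\Big(\sqrt{\tau^*}\sqrt{d/n}+d/n\Big).$$

The original bound has $10\tau^*$ in place of $\tau^*$, requires $n/d$ to be large, and assumes $n^{\epsilon-1}<\lambda/N<n^{-\epsilon}$. We read its "probability 1" in the limit as w.h.p., which is what its proof provides.

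For $\sigma=\sigma^*=\operatorname{erf}$ one has $\tau(\sqrt3)=0$. The risk is then $O(d/n)$, which is below that of every linear predictor once $n/d$ is large.

## 5 Discussion and Conclusion

In both regimes, the proof shortens because we pass to a population ridge problem before using the structure of the trained weights. For fixed $\lambda$, this replaces $\lambda$ by $\kappa$ and multiplies the test error by $(1-\zeta)^{-1}$. For $\lambda\to\infty$, it costs $o_{\mathbb P}(1)$.

Two limitations of the original results remain.

- **Fresh data.** The regression sample must be independent of the trained weights.
- **Large steps.** Theorem 7 is an upper bound and does not identify the limiting risk.

## Appendix A. Proofs for the Weights

### A.1 Two Preliminary Estimates

For any $r\in\mathbb R^n$ and $w\in\mathbb R^d$,

$$\Big\|\frac1n\sum_ir_i\,\sigma'(\langle w,x_i\rangle)\,x_i\Big\|\le\frac{L\|X\|\|r\|}n.\tag{6}$$

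For any learning rate, write the first step as

$$w_j^1=w_j+\eta a_j(g_j-h_j),\qquad g_j=\frac1n\sum_iy_i\,\sigma'(\langle w_j,x_i\rangle)\,x_i,\tag{7}$$

where $h_j$ is the same sum with $f_0(x_i)$ in place of $y_i$. Averaging over $a$ gives $\mathbb Ef_0(x_i)^2=O(1/N)$. Hence (6) and (F1) give

$$\max_j\|g_j\|=O_{\mathbb P}(1),\qquad\max_j\|h_j\|=O_{\mathbb P}(n^{-1/2}).\tag{8}$$

Next, let $(t_i,x_i)$ be i.i.d. with $x_i\sim\mathcal N(0,I_d)$ and $\mathbb Et_i^8\le C$, and put $g=\frac1n\sum_it_ix_i$. For deterministic $v$ of bounded norm, we claim that

$$\langle g-\mathbb Eg,v\rangle\to0,\qquad\|g\|^2=\|\mathbb Eg\|^2+\frac dn\,\mathbb Et_1^2+o_{\mathbb P}(1).\tag{9}$$

Let $e=t_1x_1-\mathbb Eg$ and $V=\mathbb Eee^\top$. Cauchy–Schwarz gives $\|\mathbb Eg\|+\|V\|\le C$, $\operatorname{Tr}V=d\,\mathbb Et_1^2+O(\sqrt d)$ and $\mathbb E\|e\|^4\le Cd^2$. The bound on $\|V\|$ proves the first claim. The second follows from the first, because $\|g-\mathbb Eg\|^2$ has mean $\operatorname{Tr}V/n$ and variance at most $n^{-3}\mathbb E\|e\|^4+2n^{-2}\operatorname{Tr}V^2=O(1/d)$.

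### A.2 Proof of Proposition 1

(i) Work on the event in (F1), with $\|a\|\le2$. If $\max_j\|w_j^t\|\le C$, then

$$\|f_t(X)\|\le\|a\|\max_j\|\sigma(Xw_j^t)\|\le C\sqrt n,$$

so (1) and (6) give $\|w_j^{t+1}-w_j^t\|\le C|a_j|$. By induction, $\|w_j^t-w_j\|\le C_t|a_j|$. Thus $\|W_t-W_0\|_F=O(1)$ and each column moves by $O(\ell_d)$, which preserves incoherence.

(ii) Let $H_{ij}=\sigma'(\langle w_j,x_i\rangle)-\mu_1$. By (7) and (8), up to an error of Frobenius norm $O_{\mathbb P}(n^{-1/2})$,

$$W_1-\widetilde W=\frac\eta nX^\top\operatorname{diag}(y)\,H\operatorname{diag}(a).$$

Condition on an incoherent $W_0$. The rows of $H$ are then i.i.d. with bounded entries. Gaussian integration by parts gives $\mathbb E\sigma'(s\xi)=\mathbb E[\xi\sigma(s\xi)]/s$, so $\mathbb EH_{1j}=O(\ell_d)$. By (F3), $\mathbb EH_{1j}H_{1l}=O(\ell_d)$ for $j\ne l$. Therefore

$$\mathbb E\|H\|^4\le\mathbb E\|H^\top H\|_F^2\le C\big(Nn^2+N^2n+N^2n^2\ell_d^2\big)=O(d^3\log d).$$

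With (F1), this gives $\|W_1-\widetilde W\|=O_{\mathbb P}(d^{-1/4}\log^2d)$. ∎

### A.3 Proof of Lemma 2

Let $\bar a=a/\|a\|$, and take

$$A=W_0(I-\bar a\bar a^\top)W_0^\top,\qquad v_0=W_0\bar a,\qquad v_1=v_0+\|a\|u.$$

The two identities follow by expansion. By rotational invariance, $A$, $v_0$ and $(a,u)$ are independent, $v_0\sim\mathcal N(0,I/d)$, and $A$ is distributed as $W_0W_0^\top$ with one column of $W_0$ removed. Applying (9) with $t_i=y_i$ gives $\|u\|^2\to\theta_1^2$ and $\langle u,\beta\rangle\to\theta_2$, and the four limits follow.

The law of $A$ is orthogonally invariant. So for a unit vector $v$ independent of $A$, the law of $v^\top F(A)v$ is unchanged if $v$ is taken uniform on the sphere. Given $A$, this form then has mean $\operatorname{Tr}F(A)/d$ and variance $O(1/d)$. Now use (F4) and polarization. ∎

### A.4 Proof of Theorem 3

For small fixed $s$, let $B_s=v_1v_1^\top+s\beta\beta^\top$. By Lemma 2, $\lambda_{\max}(B_s)$ converges to the top eigenvalue $\vartheta(s)$ of a $2\times2$ matrix, with $\vartheta(0)=1+\theta_1^2$ and $\vartheta'(0)=\theta_2^2/(1+\theta_1^2)$.

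Fix $x>x_+$. W.h.p. $x-A\succ0$, and then $\lambda_{\max}(A+B_s)<x$ if and only if

$$\lambda_{\max}\big((x-A)^{-1/2}B_s(x-A)^{-1/2}\big)<1.$$

The left side is a continuous function of the Gram matrix of $(x-A)^{-1/2}v_1$ and $(x-A)^{-1/2}\beta$. By Lemma 2 it converges to $-m(-x)\vartheta(s)$.

By (2), the increasing function $x\mapsto-1/m(-x)$ on $(x_+,\infty)$ has inverse

$$\Lambda(\vartheta)=\vartheta+\frac{\psi_2\vartheta}{\vartheta-1},\qquad\vartheta>1+\sqrt{\psi_2}.$$

Extend $\Lambda$ by the constant $x_+$ to smaller $\vartheta$. The extension is continuously differentiable. Interlacing gives $\lambda_{\max}(A+B_s)\ge\lambda_2(A)\to x_+$. Together with Proposition 1(ii), these facts show that

$$\lambda_{\max}(W_1W_1^\top+s\beta\beta^\top)\to\Lambda(\vartheta(s)).$$

Taking $s=0$ gives the limit of $s_1^2$. For either sign of $s$, the left side is at least $s_1^2+s\langle u_1,\beta\rangle^2$. Letting $s\to0$ from both sides, after $d\to\infty$, gives $\langle u_1,\beta\rangle^2\to\Lambda'(1+\theta_1^2)\vartheta'(0)$. Finally, $\Lambda'(1+\theta_1^2)$ equals $1-\psi_2/\theta_1^4$ above the threshold and zero otherwise. ∎

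## Appendix B. Proofs for the Small Learning Rate

### B.1 Proof of Proposition 4

**Step 1: one resolvent.** Let $\widehat S=\frac1n\sum_iz_iz_i^\top$. For deterministic $D\succeq\lambda$, put

$$G=(\widehat S+D)^{-1},\qquad T_D(\gamma)=\tfrac1n\operatorname{Tr}S(\gamma S+D)^{-1}.$$

The function $\gamma T_D(\gamma)=\frac1n\big(N+1-\operatorname{Tr}D(\gamma S+D)^{-1}\big)$ is nondecreasing. So $\gamma(1+T_D(\gamma))$ has slope at least one, and it equals one at a unique $\gamma_D\in(0,1]$. We claim that

$$G_{00}-[(\gamma_DS+D)^{-1}]_{00}\to0.\tag{10}$$

Let $G_i$ be $G$ with the $i$-th summand of $\widehat S$ removed, and let $q_i=z_i^\top G_iz_i/n$. Both resolvents have norm at most $1/\lambda$, and Sherman–Morrison gives

$$G=G_i-\frac{G_iz_iz_i^\top G_i}{n(1+q_i)},\qquad Gz_i=\frac{G_iz_i}{1+q_i}.$$

The hypotheses with $B=vv^\top$ give $\mathbb E\langle v,z\rangle^4\le C\|v\|^4$. Hence, for unit vectors $v,v'$, the form $v^\top(G-G_i)v'$ has $L^2$ norm $O(1/n)$. By Efron–Stein, $v^\top Gv'$ has variance $O(1/n)$. Diagonalizing $S$ gives the same two bounds for $\frac1n\operatorname{Tr}SG$.

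Given $G_i$, the variable $q_i$ has mean $\frac1n\operatorname{Tr}SG_i$ and variance at most $C\|G_i\|_F^2/n^2=O(1/n)$. Thus

$$\|q_i-\bar q\|_{L^2}=O(n^{-1/2}),\qquad\bar q:=\tfrac1n\mathbb E\operatorname{Tr}SG.$$

Set $\tilde\gamma=1/(1+\bar q)$. Taking expectations in $G(\widehat S+D)=I$ gives

$$I-(\mathbb EG)D=\mathbb E\frac{G_1z_1z_1^\top}{1+q_1}=\tilde\gamma(\mathbb EG_1)S+O(n^{-1/2})=\tilde\gamma(\mathbb EG)S+O(n^{-1/2}).$$

The errors are in operator norm, as one sees by testing against unit vectors and using Hölder's inequality with exponents $4,4,2$.

It follows that $\mathbb EG=(\tilde\gamma S+D)^{-1}+O(n^{-1/2})$. Taking the trace against $S/n$ gives $\tilde\gamma(1+T_D(\tilde\gamma))=1+O(n^{-1/2})$. The slope bound then yields $\tilde\gamma=\gamma_D+O(n^{-1/2})$, which proves (10).

**Step 2: one derivative.** Write $T=T_{\lambda I}$ and $\gamma=\gamma_{\lambda I}$. By (3), $\gamma=\lambda/\kappa$ and

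$$1-\zeta\ \ge\ \gamma\ \ge\ \big(1+\operatorname{Tr}S/(n\lambda)\big)^{-1}.$$

For $q\in[\gamma,\gamma+1]$, let $s(q)=q-1/(1+T(q))$. Then $s(q)\ge0$, $s(\gamma)=0$ and $s'(\gamma)=1+\gamma^2T'(\gamma)=1-\zeta$.

For $D=\lambda+s(q)S$ we have $\gamma_D=1/(1+T(q))$, because this value makes $\gamma_DS+D=qS+\lambda$. So (10) reads

$$\big[(\widehat S+\lambda+s(q)S)^{-1}\big]_{00}-\big[(qS+\lambda)^{-1}\big]_{00}\to0.$$

Both terms have second derivatives in $q$ bounded by a constant. Put $G=(\widehat S+\lambda)^{-1}$ and $M=(\gamma S+\lambda)^{-1}$. Evaluating at $q=\gamma$, and differentiating there by (F5), we obtain

$$G_{00}-M_{00}\to0,\qquad(1-\zeta)(GSG)_{00}-(MSM)_{00}\to0.$$

The vector $\hat v=(1,-\hat b)$ minimizes $v^\top(\widehat S+\lambda)v$ over vectors whose coordinate $0$ equals one. Hence $\hat v=Ge_0/G_{00}$. Since $M_{00}\ge1/(\|S\|+\lambda)$, the test error is

$$\hat v^\top S\hat v=\frac{(GSG)_{00}}{G_{00}^2}=\frac1{1-\zeta}\,\frac{(MSM)_{00}}{M_{00}^2}+o_{\mathbb P}(1).$$

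As $M$ is proportional to $(S+\kappa)^{-1}$, the last ratio equals $P(\kappa)-\kappa P'(\kappa)$.

Finally, the slope bound and the resolvent identity show that $\gamma$ is Lipschitz in $S$. So are $M$, $\zeta$ and $\mathcal E(S)$, since all denominators are bounded below. ∎

### B.2 Proof of Theorem 5

By Proposition 1(i), we may condition on an incoherent $W=W_t$.

**The hypotheses of Proposition 4.** For either feature map, $z=z^\circ+\varepsilon e_0$, where $z^\circ$ is a centered, $C$-Lipschitz function of a standard Gaussian vector. The Poincaré inequality gives first $\|\mathbb Ez^\circ z^{\circ\top}\|\le C$, and then

$$\operatorname{Var}(z^{\circ\top}Bz^\circ)\le C\,\mathbb E\|(B+B^\top)z^\circ\|^2\le C\|B\|_F^2.$$

The noise adds $\varepsilon e_0^\top(B+B^\top)z^\circ+\varepsilon^2B_{00}$, whose second moment is at most $C\|B\|^2$.

**Matching second moments.** The Gaussian model has

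$$S^{\rm GE}(W)=\begin{pmatrix}\nu^2&\mu_1\mu_1^*\beta^\top W\\ \mu_1\mu_1^*W^\top\beta&\mu_1^2W^\top W+\mu_2^2\end{pmatrix}.$$

For the nonlinear model, the function $\sigma(\|w_j\|\,\cdot)$ is odd and lies within $O(\ell_d)$ of $\sigma$ in Gaussian $L^2$. Its Hermite coefficients of orders $0$ and $2$ vanish, and its first coefficient is $c_j\|w_j\|$ with $c_j=\mu_1+O(\ell_d)$. By (F3), uniformly over $j\ne l$,

$$\begin{aligned}\mathbb E\phi_j\phi_l&=c_jc_l\langle w_j,w_l\rangle+O(\ell_d^3),\\ \mathbb Ey\phi_j&=\mu_1^*c_j\langle w_j,\beta\rangle+O(\ell_d^3),\\ \mathbb E\phi_j^2&=c_j^2\|w_j\|^2+\mu_2^2+O(\ell_d).\end{aligned}$$

The off-diagonal errors have Frobenius norm $O(N\ell_d^3)=o(1)$. The diagonal errors, and replacing each $c_j$ by $\mu_1$, cost $O(\ell_d)$ in operator norm. Thus $\|S-S^{\rm GE}(W)\|\to0$, and Proposition 4 shows that both risks equal $\mathcal E(S^{\rm GE}(W))-\sigma_\varepsilon^2+o_{\mathbb P}(1)$. ∎

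### B.3 Proof of Theorem 6

By the preceding proof, Proposition 1(ii) and the continuity of $\mathcal E$,

$$\mathcal R_0-\mathcal R_1=\mathcal E(S^{\rm GE}(W_0))-\mathcal E(S^{\rm GE}(\widetilde W))+o_{\mathbb P}(1).$$

Both matrices have limiting spectral law $\pi$, since perturbations of bounded rank do not change it. So in both cases the quantities in (3) converge to those in (4). It remains to compare the two functions $P$, which we call $P_0$ and $P_1$.

Put $\omega_t=(\mu_2^2+t)/\mu_1^2$. For $S^{\rm GE}(W)$,

$$\begin{aligned}P(t)&=\nu^2-\mu_1^{*2}\,\beta^\top W(W^\top W+\omega_t)^{-1}W^\top\beta\\&=\nu^2-\mu_1^{*2}+\mu_1^{*2}\,\omega_t\,\beta^\top(WW^\top+\omega_t)^{-1}\beta.\end{aligned}$$

Let $Q=(A+\omega_t)^{-1}$. Sherman–Morrison and Lemma 2 give

$$\beta^\top(A+v_iv_i^\top+\omega_t)^{-1}\beta=\beta^\top Q\beta-\frac{(\beta^\top Qv_i)^2}{1+v_i^\top Qv_i}\ \to\ \begin{cases}m(\omega_t),&i=0,\\ m(\omega_t)-\theta_2^2k(\omega_t),&i=1.\end{cases}$$

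Hence $P_0(t)-P_1(t)\to\mu_1^{*2}\theta_2^2\,\omega_tk(\omega_t)$.

On $t\ge\lambda$, the functions $P_i$ and their first two derivatives are bounded by constants. We may therefore differentiate this limit by (F5), and replace the solutions of (3) by their limits. This gives

$$\mathcal R_0-\mathcal R_1\to\frac{\mu_1^{*2}\theta_2^2}{1-\zeta}\,(1-\kappa\partial_\kappa)\big[\omega k(\omega)\big].\tag{11}$$

Since $\partial_\kappa\omega=\mu_1^{-2}$ and $\theta_2^2=\eta^2\mu_1^2\mu_1^{*2}$, this is (5). Positivity was shown in Section 4.2.

The argument did not use $\eta\ne0$ or $\mu_1^*\ne0$, and (5) vanishes if either is zero. If $\mu_1=0$, then $S^{\rm GE}(W)$ does not depend on $W$, so the limit is again zero. ∎

### B.4 Agreement with the Original Formula

This subsection only translates notation. Let $r=\psi_1/\psi_2$ and, here only, $z=r\lambda$. In [BES+22, Appendix C.3], the positive functions $m_1(z),m_2(z)$ solve

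$$\frac{(m_1-m_2)(\mu_2^2m_1+\mu_1^2m_2)}{\psi_1}=\mu_1^2m_1m_2(1-zm_1)=\frac1r\Big(\mu_1^2m_1m_2-\frac{m_1-m_2}{\psi_1}\Big),\tag{12}$$

and the improvement is

$$\frac{\tau_1VY}{\tau_1U-1}-\frac{\tau_1VY+V^2\tau_8}{(\tau_1U-1)^2}.\tag{13}$$

Here $U,V,Y$ abbreviate their $\tau_2-\tau_3$, $\tau_7-\tau_5$ and $\tau_4+\tau_{12}-2\tau_6$. With $b=\mu_1^*\theta_2$,

$$\tau_1=rm_1+\frac{1-r}z,\qquad\tau_8=\frac{(zm_1)'}{(\mu_1zm_1)^2},$$

$$U=-\mu_1^2\theta_1^2rzm_2,\qquad V=-\mu_1^2b\,rzm_2,\qquad Y=-b\,\frac{m_2'}{m_1^2}.$$

Set $\kappa=1/(rm_1)$, $\omega=(\mu_2^2+\kappa)/\mu_1^2$ and $p=m_2/m_1$. The outer terms of (12) give $(1-p)(\omega+p)=\psi_2p$. By (2), its unique positive root is $p=\omega m(\omega)$. With $c=m/(1+m)$, the second equality in (12) becomes

$$r\Big(1-\frac\lambda\kappa\Big)=1-\frac{\kappa c}{\mu_1^2p}.\tag{14}$$

Since $W_0^\top W_0$ and $W_0W_0^\top$ share their nonzero eigenvalues, (2) gives $\int(s+\kappa)^{-1}d\pi=c/(\mu_1^2p)$. So (14) is the equation for $\kappa$ in (4). Differentiating that equation gives $dz/d\kappa=r(1-\zeta)$.

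Write a dot for $\partial_\kappa$. Using $zm_1=\lambda/\kappa$ and (14), we find

$$\tau_1U=-\theta_1^2c,\qquad\tau_1V=-bc,\qquad Y=\frac{b(p-\kappa\dot p)}{1-\zeta},\qquad V^2\tau_8=\frac{b^2\big(c(p-\kappa\dot p)+\kappa p\dot c\big)}{1-\zeta}.$$

Thus (13) equals

$$\frac{b^2}{1-\zeta}\Big[\frac{c(p-\kappa\dot p)}{1+\theta_1^2c}-\frac{\kappa p\dot c}{(1+\theta_1^2c)^2}\Big]=\frac{b^2}{1-\zeta}\,(1-\kappa\partial_\kappa)\frac{pc}{1+\theta_1^2c}.$$

This is (11), because $pc/(1+\theta_1^2c)=\omega k(\omega)$.

## Appendix C. Proofs for the Large Learning Rate

### C.1 Ridge Regression Competes with Every Readout

**Lemma 8.** *Suppose $\|\phi\|\le K$ and $\mathbb Ey^2<\infty$. Let $\lambda'=n\lambda/(n+1)$ and $\mathcal L(b)=\mathbb E(y-\langle b,\phi\rangle)^2+\lambda'\|b\|^2$. Then*

$$\mathbb E\mathcal L(\hat b)\le\Big(1+\frac{K^2}{n\lambda}+\frac K{n\sqrt\lambda}\Big)^2\min_b\mathcal L(b).$$

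*Proof.* Add an independent sample, and let $b^+$ minimize $\sum_{i\le n+1}(y_i-\langle b,\phi_i\rangle)^2+n\lambda\|b\|^2$. Let $r$ and $r^+$ be the residuals of $\hat b$ and $b^+$ at the new sample. Subtracting the normal equations gives

$$b^+-\hat b=\Big(\sum_{i\le n}\phi_i\phi_i^\top+n\lambda\Big)^{-1}\phi_{n+1}\,r^+.$$

So $\|b^+-\hat b\|\le K|r^+|/(n\lambda)$ and $|r-r^+|\le K^2|r^+|/(n\lambda)$. By the triangle inequality in $\mathbb R^{1+N}$,

$$\big\|(r,\sqrt{\lambda'}\,\hat b)\big\|\le\Big(1+\frac{K^2}{n\lambda}+\frac K{n\sqrt\lambda}\Big)\big\|(r^+,\sqrt{\lambda'}\,b^+)\big\|.$$

The norm on the left has mean square $\mathbb E\mathcal L(\hat b)$. By exchangeability, the mean square of the norm on the right is the expected minimum of the $(n+1)$-sample objective, divided by $n+1$. This is at most $\min\mathcal L$. ∎

### C.2 A Good Readout

**Lemma 9.** *Under the assumptions of Theorem 7, fix $\alpha\in\mathbb R$ and integers $N'\to\infty$ with $N'=o(N)$. There is a set $J$ of $N'$ neurons, depending only on $a$, such that $f_J(x)=\frac1{N'}\sum_{j\in J}\sigma(\langle w_j^1,x\rangle)$ satisfies*

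$$\|f_J-f^*\|_{L^2}\le\Delta+o_{\mathbb P}(1),\qquad\Delta:=\sqrt{\tau(\alpha)}+C_0/\sqrt{\psi_1}.$$

*Proof.* With $g_j$ as in (7), set

$$c_*=\mu_1\mu_1^*,\qquad\chi^2=\frac{\nu^2\,\mathbb E\sigma'(\xi)^2}{\psi_1},\qquad\varrho=\operatorname{sign}(c_*)\sqrt{c_*^2+\chi^2},\qquad\bar g_j=g_j/\varrho.$$

**One neuron.** Condition on an incoherent $W_0$, and let $t=y\,\sigma'(\langle w_j,x\rangle)$. The density of $(\langle\beta,x\rangle,\langle w_j,x\rangle)$ converges to the standard one under a fixed Gaussian envelope. Dominated convergence gives

$$\mathbb Et^2\to\nu^2\mathbb E\sigma'(\xi)^2,\qquad\langle\mathbb E[tx],\beta\rangle\to c_*,\qquad\langle\mathbb E[tx],w_j\rangle\to\mathbb E\sigma^*(\xi)\cdot\mathbb E\xi\sigma'(\xi)=0.$$

As $\mathbb E[tx]$ lies in the span of $\beta$ and $w_j$, it equals $c_*\beta+o(1)$. So (9) gives, for $j,l\in\{1,2\}$,

$$\|\bar g_j\|\to1,\qquad\langle\bar g_j,w_l\rangle\to0,\qquad\|\bar g_j-\beta\|^2\to2\Big(1-\frac{c_*}\varrho\Big)\le\frac{\chi^2}{c_*^2}.\tag{15}$$

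**Two neurons.** Let $F_j(x)=\sigma(\langle w_j+\alpha\bar g_j,x\rangle)-f^*(x)$. The inner product $\langle F_1,F_2\rangle_{L^2}$ is a fixed continuous function of the Gram matrix of $(\beta,\bar g_1,\bar g_2,w_1,w_2)$.

By (15) and incoherence, this Gram matrix approaches, in probability, the compact set of covariances of Gaussian vectors $(Z,V_1,V_2,\xi_1,\xi_2)$ with the following properties:

- all five coordinates are standard normal;
- $\xi_1$ and $\xi_2$ are independent of each other and of $(Z,V_1,V_2)$;
- $\|V_j-Z\|_{L^2}\le\chi/|c_*|$ for $j=1,2$.

For any such vector,

$$\|s_\alpha(V_j)-\sigma^*(Z)\|_{L^2}\le\sqrt{\tau(\alpha)}+L\|V_j-Z\|_{L^2}\le\Delta.$$

Integrating out $\xi_1,\xi_2$ and applying Cauchy–Schwarz, we get

$$\mathbb E\prod_{j=1}^2\big(\sigma(\alpha V_j+\xi_j)-\sigma^*(Z)\big)=\mathbb E\prod_{j=1}^2\big(s_\alpha(V_j)-\sigma^*(Z)\big)\le\Delta^2.$$

Thus $\langle F_1,F_2\rangle_{L^2}\le\Delta^2+o_{\mathbb P}(1)$. Since $\|F_j\|_{L^2}\le C$ always, it follows that $\mathbb E(\langle F_1,F_2\rangle_{L^2}-\Delta^2)_+\to0$.

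**Averaging.** Let $J$ consist of the $N'$ indices for which $\eta a_j$ is closest to $\alpha/\varrho$. The $F_j$ are exchangeable and independent of $a$, so expanding the square gives

$$\mathbb E\Big(\Big\|\frac1{N'}\sum_{j\in J}F_j\Big\|_{L^2}^2-\Delta^2\Big)_+\le\frac C{N'}+\mathbb E\big(\langle F_1,F_2\rangle_{L^2}-\Delta^2\big)_+\to0.$$

The $\eta a_j$ are i.i.d. centered Gaussians with variance $\Theta(1)$, so w.h.p. any fixed neighborhood of $\alpha/\varrho$ contains $\Theta(N)$ of them. As $N'=o(N)$, we get $\max_{j\in J}|\eta a_j-\alpha/\varrho|\to0$. By (7) and (8),

$$w_j^1-(w_j+\alpha\bar g_j)=(\eta a_j-\alpha/\varrho)\,g_j-\eta a_jh_j$$

tends to zero in norm, uniformly over $j\in J$. Since $\sigma$ is Lipschitz, $f_J-f^*$ is within $o_{\mathbb P}(1)$ of $\frac1{N'}\sum_{j\in J}F_j$ in $L^2$. ∎

### C.3 Proof of Theorem 7

Condition on the initialization and the first batch, and apply Lemma 8 with $K^2=N\|\sigma\|_\infty^2$. Its prefactor tends to one because $\lambda\to\infty$, and $\min\mathcal L\le\mathcal L(0)=\nu^2$. So the nonnegative variable $\mathcal L(\hat b)-\min\mathcal L$ has mean tending to zero, and is therefore $o_{\mathbb P}(1)$.

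Take $N'=\lceil\sqrt{N\lambda}\rceil$, so that $N'=o(N)$ and $\lambda/N'\to0$. With $J$ from Lemma 9 and $b=\mathbf 1_J/N'$,

$$\mathcal R_1\le\mathcal L(\hat b)-\sigma_\varepsilon^2\le\mathcal L(b)-\sigma_\varepsilon^2+o_{\mathbb P}(1)\le\|f_J-f^*\|_{L^2}^2+\frac\lambda{N'}+o_{\mathbb P}(1).$$

Hence $\mathcal R_1\le\big(\sqrt{\tau(\alpha)}+C_0/\sqrt{\psi_1}\big)^2+o_{\mathbb P}(1)$ for every fixed $\alpha$. Since $C_0$ does not depend on $\alpha$, we may let $\tau(\alpha)$ approach $\tau^*$, whether or not the infimum is attained. As $d/n\to1/\psi_1$, the theorem follows. ∎
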